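# When Does a Static Reduction Preserve Person-by-Person Optimality? Exact Criteria for Partially Nested Gaussian Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static reduction of Ho and Chu preserves globally optimal policies of a partially nested team, but it need not preserve person-by-person (pbp) optimal ones. Sanjari, Başar and Yüksel showed that it does for smooth convex costs if the policies are affine in the preceding actions. In this paper, we determine exactly when no such condition is needed, for teams with unconstrained actions and linear Gaussian measurements whose covariance may be singular. The reduction preserves pbp optimality for all strictly convex quadratic costs and all finite-cost Borel policies if and only if a directed graph computed from the measurement matrices is acyclic. For strongly convex costs with Lipschitz gradients, we obtain a strictly stronger necessary and sufficient condition. Both criteria can be checked by polynomially many rank computations. When the graph has a cycle, the regularity needed for quadratic costs is also determined: a modulus of continuity $o(\sqrt r)$ suffices, and $O(\sqrt r)$ does not. For general invertible measurements and smooth convex costs, we show under integrability conditions that dynamic stationarity implies static stationarity without any regularity of the policies.

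## 1. Introduction

In a team, several decision makers (DMs) with different information minimize one expected cost. A policy is pbp optimal if no DM can lower this cost alone. For static teams with smooth convex costs, Radner [7] and Krainak, Speyer and Marcus [6] showed that, under integrability conditions, such a policy is globally optimal; see [11] for extensions.

Dynamic teams are often studied by making them static. Witsenhausen [10] does so by a change of measure. For partially nested teams, Ho and Chu [4, 5] let each DM recompute its predecessors' actions and remove their effect from its measurements. This second reduction depends on the policy. A DM that deviates causes its successors to remove the wrong quantity, so unilateral deviations have different consequences in the two problems.

Sanjari, Başar and Yüksel [8] studied this difficulty; the journal article [9] treats games as well. Their main positive result on it [8, Theorem 4.2] concerns convex, continuously differentiable costs. It states that stationarity and pbp optimality are preserved for policies that are affine in the preceding actions, a requirement they call Condition (C). This leaves nonlinear policies undecided even in linear quadratic Gaussian (LQG) teams, where [8, Section 5.1] obtains uniqueness only among affine pbp optimal policies.

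It is known from dynamic games that noise can remove the equilibria sustained by responses to observations that never occur [3]. In particular, Başar [2] proved uniqueness for a class of LQG games with one-step-delay observation sharing. We show that giving every DM a nonsingular Gaussian measurement is not enough. DMs that share a noise variable can hold one another at a suboptimal policy, although no deviation ever produces an impossible observation. We characterize the information structures in which this occurs.

**Contributions.**

(i) For linear Gaussian measurements, the reduction preserves pbp optimality and stationarity for all strictly convex quadratic costs if and only if the *exposure graph* is acyclic (Theorem 4.1). Policies need only be Borel with finite cost. In the acyclic case, the affine optimum is the only pbp optimal outcome.

(ii) For the same measurements and strongly convex costs with Lipschitz gradients, the exact criterion is the absence of a *locked set* of DMs (Theorem 4.2). The two criteria differ (Example 2).

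(iii) For general invertible measurements and smooth convex costs, under integrability conditions, we remove Condition (C) from two implications of [8, Theorem 4.2] and weaken it in the other two (Theorem 3.1). For quadratic costs and linear Gaussian measurements, the resulting Hölder threshold $1/2$ is sharp on every information structure whose graph has a cycle (Corollary 4.3).

The backward variational argument in (iii) follows the approach of [8]. Iterating conditional expectations to solve a static problem appears in [1]. We also use the Cameron–Martin formula and Weierstrass's function. To our knowledge, the criteria in (i) and (ii) and the constructions proving their necessity are new.

Section 2 describes the model. Section 3 treats general measurements, Section 4 treats Gaussian measurements, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Information Structures and Static Reductions

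### 2.1. Partially Nested Teams under Policy-Dependent Static Reduction

Let $\prec$ be a strict partial order on $\mathcal N=\{1,\dots,N\}$ such that $i\prec j$ implies $i<j$. DM$^j$ chooses $u_j\in\mathbb R^{n_j}$, where $n_j\ge1$. The primitive random variable $\zeta$ and the measurements take values in standard Borel spaces. Given Borel functions $\hat y_j^S$ of $\zeta$, put
$$\hat y_j^D=g_j\big(\hat y_j^S,(u_i)_{i\prec j}\big),\qquad y_j^D=(\hat y_i^D)_{i\preceq j},\qquad y_j^S=(\hat y_i^S)_{i\preceq j}.$$
We assume that each $g_j$ is Borel and bijective in its first argument, with a jointly Borel inverse. The cost $c(\zeta,x)\ge0$ is Borel, and it is convex and continuously differentiable in the action vector $x$. Gradients of $c$ are taken in $x$.

**Problem $(\mathcal P^D)$.** Minimize $J=E[c(\zeta,u)]$ over Borel policies $u_j=\gamma_j^D(y_j^D)$.

**Problem $(\mathcal P^S)$.** Minimize $J$ over Borel policies $u_j=\gamma_j^S(y_j^S)$.

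Given a policy, DM$^j$ can recursively compute the actions prescribed to its predecessors and invert the maps $g_i$. This gives a bijection $\gamma^D\leftrightarrow\gamma^S$ between everywhere-defined policies, and corresponding policies produce the same actions $u=u(\zeta)$. We regard them as the dynamic and static forms of one policy.

Let $\mathcal F_i=\sigma(y_i^S)$, and let $E_i$ denote integration against a regular conditional law given $\mathcal F_i$. Write $u^{i,v}$ for the action vector obtained when DM$^i$ adds $v$ to its action and all other DMs keep their dynamic policies. Set
$$\Phi_i(v)=E_i\,c(\zeta,u^{i,v}),\qquad \lambda_i=E_i\nabla_{x_i}c(\zeta,u),$$
whenever the latter is defined.

**Definition 2.1.** A policy with $J<\infty$ is *pbp optimal* for $(\mathcal P^D)$ if no DM can lower $J$ by changing only its own dynamic policy. It is *stationary* for $(\mathcal P^D)$ if, for all $i$, the partial derivatives of $\Phi_i$ at $0$ exist and vanish almost surely (a.s.). For $(\mathcal P^S)$, we use static policies and the function $v\mapsto E_ic(\zeta,u_i+v,u_{-i})$.

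A deviation of DM$^i$ amounts to an $\mathcal F_i$-measurable choice of $v$. Thus a policy is pbp optimal for $(\mathcal P^D)$ if a.s. $\Phi_i(v)\ge\Phi_i(0)$ for all $i$ and $v$. Conversely, pbp optimality implies this inequality a.s. for each fixed $v$.

### 2.2. Linear Gaussian Measurements

The measurements are *linear* if $\hat y_j^D=\hat H_j\zeta+\sum_{i\prec j}\hat B_{ji}u_i$. Stacking them gives
$$y_j^D=H_j\zeta+\sum_{i\prec j}B_{ji}u_i,\qquad y_j^S=H_j\zeta .$$
Set $B_{ji}=0$ unless $i\prec j$. After a deviation of DM$^i$, DM$^j$ correctly recomputes the action of every predecessor except DM$^i$. Therefore
$$u_j^{i,v}=\gamma_j^S(H_j\zeta+B_{ji}v),\qquad j\ne i. \tag{2.1}$$

The measurements are *linear Gaussian* if, in addition, $\zeta\sim N(0,I_d)$. No rank assumption is made. Let $S_j\subset\mathbb R^d$ be the row space of $H_j$. We also fix a variable $\omega_0=H_0\zeta$ on which the cost may depend irregularly, and let $S_0$ be the row space of $H_0$. The choice $H_0=0$ is allowed. We consider two classes of costs.

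- The class $\mathcal Q$ consists of the costs $(x-\ell(\zeta))^\top R(x-\ell(\zeta))$ with $R$ positive definite and $\ell$ affine.
- The class $\mathcal C$ consists of the costs with $Ec(\zeta,0)<\infty$ for which there are $m,L>0$ such that $c(\zeta,\cdot)$ is $m$-strongly convex and
$$|\nabla c(\zeta+h,x)-\nabla c(\zeta,x')|\le L(|h|+|x-x'|)\quad\text{for all }\zeta,x,x'\text{ and all }h\perp S_0 .$$

We have $\mathcal Q\subset\mathcal C$ for every $H_0$. For $c\in\mathcal C$, the inequality $|\nabla c|^2\le2Lc$ and strong convexity show that $J<\infty$ if and only if $u\in L^2$. The static problem is then strongly convex on a Hilbert space. Its unique minimizer is characterized by $\lambda=(\lambda_i)_i=0$.

**Definition 2.2.** The reduction is *faithful* for $c$ if five properties are equivalent for every finite-cost Borel policy: global optimality, and pbp optimality and stationarity for each of $(\mathcal P^D)$ and $(\mathcal P^S)$.

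*Question.* For which matrices $H_j,B_{ji}$ is the reduction faithful for every cost in $\mathcal Q$, or in $\mathcal C$?

The answer uses the following notions.

**Definition 2.3.** DM$^i$ is *exposed* to a subspace $Z\subset\mathbb R^d$ if there are $j\in\mathcal N$ and a vector $a$ such that
$$H_j^\top a\in Z,\qquad B_{ji}^\top a\ne0 .$$
The *exposure graph* on $\mathcal N$ has an edge $i\to k$ when DM$^i$ is exposed to $S_k$. Loops count as cycles. A nonempty set $U\subset\mathcal N$ is *locked* if each of its members is exposed to $Z_U=S_0+\sum_{k\in U}S_k$.

An edge $i\to k$ means that a deviation of DM$^i$ corrupts some DM's reconstruction of a variable known to DM$^k$. Taking orthogonal complements shows that
$$\text{DM}^i\text{ is not exposed to }Z\iff \operatorname{range}B_{ji}\subset H_j(Z^\perp)\ \text{ for all }j. \tag{2.2}$$

If $i\prec j$, then $H_i$ is a row block of $H_j$, and the corresponding block of $B_{ji}$ vanishes. Subtracting from $a$ a vector supported on this block shows that there is a loop at $i$ if and only if DM$^i$ is exposed to $\{0\}$.

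## 3. Stationary and PBP Optimal Policies under General Measurements

In this section, the law of $\zeta$ and the maps $g_j$ are as general as in Section 2.1.

**Assumption 3.1.** For some $\delta>0$, $E\max_{|z|\le\delta}c(\zeta,u+z)<\infty$. Moreover, a.s., $E_i[|\nabla c(\zeta,u)|\,|u^{i,v}-u|]<\infty$ for all $i$ and $v$ with $\Phi_i(v)<\infty$.

For $c\in\mathcal C$, every finite-cost policy satisfies this assumption, by strong convexity and the Cauchy–Schwarz inequality.

**Theorem 3.1.** *Consider a policy satisfying Assumption 3.1.*

*(i) Stationarity for $(\mathcal P^S)$, pbp optimality for $(\mathcal P^S)$, and $\lambda=0$ are equivalent. They follow from stationarity for $(\mathcal P^D)$, and they imply pbp optimality for $(\mathcal P^D)$.*

*(ii) All these properties are equivalent if one of the following holds.*

- *(a) There are a random variable $\Lambda\ge1$ and $\delta>0$ such that $|u^{i,v}-u|\le\Lambda|v|$ for all $i$ and $|v|\le1$, and $E\max_{|z|\le\delta\Lambda}c(\zeta,u+z)<\infty$.*
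- *(b) The gradient $\nabla c$ is Lipschitz in $x$, uniformly in $\zeta$. For each $i$ and each coordinate vector $e$, a.s. $E_i|u^{i,te}-u|^2=o(|t|)$ as $t\to0$.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** Under Condition (C), $u^{i,v}-u$ is linear in $v$. Thus (a) recovers [8, Theorem 4.2], subject to the stated integrability. Some integrability is necessary even under (C). Let DM$^1$ observe nothing, let $\hat y_2^D=(\omega,u_1)$ with $E\omega^2=\infty$, and let $c=(u_1-1)^2+u_2^2$. The policy in which DM$^1$ plays $0$ and DM$^2$ plays $\omega u_1$ is pbp optimal for $(\mathcal P^D)$, but not for $(\mathcal P^S)$.

## 4. Exact Criteria under Linear Gaussian Measurements

### 4.1. Quadratic Costs

We begin with a team in which every DM's measurement has an everywhere positive density under every policy.

**Example 1.** Let $1\prec3$ and $2\prec4$, with
$$y_1^D=\zeta_1,\quad y_2^D=\zeta_2,\quad y_3^D=(\zeta_1,\zeta_2+u_1),\quad y_4^D=(\zeta_2,\zeta_1+u_2),$$
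$$c=u_1^2+u_2^2+2(u_3-u_2)^2+2(u_4-u_1)^2 .$$
The optimal cost is $0$. The static policy $u_1=u_4=\operatorname{sgn}\zeta_1$, $u_2=u_3=\operatorname{sgn}\zeta_2$ has cost $2$.

Its dynamic form is nevertheless pbp optimal. DM$^3$ and DM$^4$ cannot gain. By (2.1),
$$\Phi_1(v)-\Phi_1(0)\ge-2|v|+3v^2+8P(0<\zeta_2<|v|).$$
This is nonnegative for $|v|\ge2/3$. It is also nonnegative for $|v|\le2/3$, because the normal density exceeds $1/4$ on $[0,2/3]$. The case of DM$^2$ is symmetric.

The exposure graph of this example contains the cycle $1\to2\to1$. Cycles turn out to be the only obstruction.

**Theorem 4.1.** *For linear Gaussian measurements, the following are equivalent.*

*(i) The exposure graph is acyclic.*

*(ii) The reduction is faithful for every $c\in\mathcal Q$.*

*(iii) For every $c\in\mathcal Q$, every pbp optimal policy for $(\mathcal P^D)$ whose static form is bounded and $\frac12$-Hölder is pbp optimal for $(\mathcal P^S)$.*

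*Proof.* Appendix A.3 shows that (i) implies (ii), which clearly implies (iii). Appendices A.4 and A.5 show that (iii) implies (i). ∎

In the acyclic case, every pbp optimal policy therefore agrees a.s. with the affine optimum of [4]. For instance, add independent Gaussian noise of any positive variance to the second coordinate of $y_3^D$ in Example 1. This removes the edge $1\to2$, and with it every suboptimal pbp optimal policy.

### 4.2. Strongly Convex Costs

A quadratic cost lets us separate the effects of different DMs by superposition. A nonquadratic cost can combine information held by several DMs, which leads to a different criterion.

**Theorem 4.2.** *For linear Gaussian measurements, the reduction is faithful for every $c\in\mathcal C$ if and only if there is no locked set.*

*If a locked set exists, then for some $c\in\mathcal C$ there is a bounded policy that is pbp optimal for $(\mathcal P^D)$ but not for $(\mathcal P^S)$. When $H_0=0$, this cost can be chosen infinitely differentiable in $(\zeta,x)$.*

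*Proof.* Sufficiency is proved in Appendix A.3, and necessity in Appendices A.4 and A.6. ∎

The vertices of a cycle form a locked set. The next example has a locked set but no cycle.

**Example 2.** Let $N=6$ and $H_0=0$. For $i=1,2,3$, let $i\prec3+i$ and
$$y_i^D=\zeta_i,\qquad y_{3+i}^D=(\zeta_i,\ \zeta_1+\zeta_2+\zeta_3+u_i).$$
For distinct $i,k\le3$, we have $S_{3+i}\cap S_k=\{0\}$, and there are no loops. All edges therefore run from $\{1,2,3\}$ to $\{4,5,6\}$. However, $U=\{1,2,3\}$ is locked, since $Z_U=\mathbb R^3$. The reduction is faithful for every strictly convex quadratic cost, but not for every smooth strongly convex cost.

### 4.3. Regularity of Policies and Verification of the Criteria

**Corollary 4.3.** *Consider linear Gaussian measurements and costs in $\mathcal Q$. If the exposure graph is acyclic, Condition (C) can be omitted. Otherwise, it can be replaced by the requirement that the static form have modulus of continuity $o(\sqrt r)$ as $r\downarrow0$, but not by modulus $O(\sqrt r)$.*

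*Proof.* By (2.1), modulus $o(\sqrt r)$ implies condition (b) of Theorem 3.1. The other assertions follow from Theorem 4.1. ∎

**Remark 2.** By (2.2), exposure is decided by rank computations. To search for a locked set, start with $U=\mathcal N$ and repeatedly delete a member that is not exposed to the current $Z_U$. Exposure is monotone in $Z$, so no member of a locked set is ever deleted. Hence the procedure empties $U$ exactly when there is no locked set. Each criterion requires $O(N^3)$ rank computations.

## 5. Conclusion

We have characterized the linear Gaussian information structures whose static reduction preserves pbp optimality, both for strictly convex quadratic costs and for strongly convex costs with Lipschitz gradients. The criteria concern all costs in a class, so a particular cost may admit a faithful reduction even when the criterion fails. For nonlinear or non-Gaussian measurements, we have obtained only the sufficient conditions of Theorem 3.1.

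## Appendix

### A.1. Proof of Theorem 3.1

Convexity and nonnegativity of $c$ give
$$|\nabla c(\zeta,u+z)|\le\frac2\rho\max_{|z'|\le\rho}c(\zeta,u+z'),\qquad |z|\le\rho/2. \tag{A.1}$$
Take $\rho=\delta$. By dominated convergence, the convex function $v\mapsto E_ic(\zeta,u_i+v,u_{-i})$ has gradient $\lambda_i$ at $0$, a.s. This proves the first assertion of (i).

Put $\Delta=u^{i,v}-u$. The component $\Delta_j$ is $\mathcal F_j$-measurable, equals $v$ for $j=i$, and vanishes unless $j\succeq i$. Also $\mathcal F_i\subset\mathcal F_j$ for $j\succ i$. Thus, a.s., for all $v$ with $\Phi_i(v)<\infty$,
$$\Phi_i(v)-\Phi_i(0)=\lambda_i^\top v+\sum_{j\succ i}E_i[\lambda_j^\top\Delta_j]+r_i(v), \tag{A.2}$$
where
$$r_i(v)=E_i\big[c(\zeta,u+\Delta)-c(\zeta,u)-\nabla c(\zeta,u)^\top\Delta\big]\ge0 .$$

If $\lambda=0$, then (A.2) gives pbp optimality for $(\mathcal P^D)$. If $\lambda\ne0$, take the largest $i$ with $\lambda_i\ne0$. Then $\Phi_i(v)-\Phi_i(0)\ge\lambda_i^\top v$ for all $v$. Wherever the partial derivatives of $\Phi_i$ at $0$ exist, they must equal the components of $\lambda_i$. The policy is therefore not stationary for $(\mathcal P^D)$. This proves (i).

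Under (a),
$$r_i(v)/|v|\le E_i\Big[\Lambda\max_{|z|\le\Lambda|v|}|\nabla c(\zeta,u+z)-\nabla c(\zeta,u)|\Big].$$
This tends to zero a.s., with domination supplied by (A.1) for $\rho=\delta\Lambda$. Under (b), $r_i(te)\le\frac L2E_i|\Delta|^2=o(|t|)$, where $L$ is the Lipschitz constant. In both cases, $\Phi_i(te)$ is finite for small $t$.

Consequently, $\nabla\Phi_i(0)=\lambda_i$ whenever $\lambda_j=0$ for all $j\succ i$. If $\lambda=0$, this gives stationarity for $(\mathcal P^D)$. If the policy is pbp optimal for $(\mathcal P^D)$, backward induction using rational $t$ gives $\lambda=0$. ∎

### A.2. Two Gaussian Lemmas

Let $P_j$ be the orthogonal projection onto $S_j$, let $P_j^\perp=I-P_j$, and let $\varphi_j$ be the standard normal density on $S_j^\perp$. We use the everywhere-defined version
$$E_jf(\zeta)=\int_{S_j^\perp}f(P_j\zeta+z)\varphi_j(z)\,dz. \tag{A.3}$$
Write $\tau_hf=f(\cdot+h)$, and let $\|\cdot\|$ be the $L^2$ norm. Let $\mathcal H=\prod_jL^2(\mathcal F_j;\mathbb R^{n_j})$, with orthogonal projection $\Pi f=(E_jf_j)_j$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

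**Lemma A.1.** *Let $c\in\mathcal C$ and $u\in\mathcal H$. Let $Z\supset S_0$ be a subspace such that $\lambda_k=0$ whenever $S_k\not\subset Z$. Then, for some $r>0$, the map $h\mapsto\tau_hu$ is Lipschitz from $\{h\perp Z:|h|\le r\}$ into $L^2$.*

*Proof.* Choose a version of $\lambda$ invariant under translations in $Z^\perp$, and put
$$\Gamma(\zeta,x)=x-\frac m{L^2}\big(\nabla c(\zeta,x)-\lambda(\zeta)\big).$$
This map is $\alpha$-Lipschitz in $x$, where $\alpha=(1-m^2/L^2)^{1/2}<1$. It is $1$-Lipschitz in $\zeta$ along $Z^\perp$.

The map $w\mapsto\Pi\Gamma(\cdot,w)$ is a contraction on $\mathcal H$ with fixed point $u$. Hence the iterates
$$w^0=0,\qquad f^n=\Gamma(\cdot,w^n),\qquad w^{n+1}=\Pi f^n$$
satisfy $w^n\to u$ in $L^2$.

A change of variables in (A.3) gives the Cameron–Martin identity
$$\tau_hE_jf=E_j[\rho_h\,\tau_hf],\qquad \rho_h=\exp\big(-h^\top P_j^\perp\zeta-\tfrac12|P_j^\perp h|^2\big).$$
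We have $E_j[\rho_h\rho_{h'}]=\exp(h^\top P_j^\perp h')$. For $|h|,|h'|\le r\le1$, it follows that
$$E_j\rho_h^2\le\exp(r^2),\qquad E_j(\rho_h-\rho_{h'})^2\le C|h-h'|^2 .$$
Choose $r$ so that $\alpha\exp(r^2/2)<1$, and take $h,h'\perp Z$ of norm at most $r$.

The conditional Cauchy–Schwarz inequality and the Lipschitz bounds on $\Gamma$ give
$$\|\tau_hw^{n+1}\|\le\exp(r^2/2)\|\tau_hf^n\|,\qquad \|\tau_hf^n\|\le\alpha\|\tau_hw^n\|+C .$$
Thus $\|\tau_hf^n\|$ is bounded uniformly in $n$ and $h$. For $D_n=\|\tau_hw^n-\tau_{h'}w^n\|$, the same identity now gives
$$D_{n+1}\le\exp(r^2/2)\big(\alpha D_n+|h-h'|\big)+C|h-h'| .$$
Hence $\sup_nD_n\le C|h-h'|$.

A subsequence of $w^n$ converges almost everywhere, and translations preserve Gaussian null sets. Fatou's lemma completes the proof. ∎

**Lemma A.2.** *The following bounds are uniform in $\zeta$.*

*(i) Let $M$ have range in $S_l^\perp$, and let $\phi$ be bounded and Borel. On $|v|\le1$, the function $v\mapsto E_l[A(\zeta,v)\phi(\zeta+Mv)]$ has $C^2$ norm at most $C\|A\|_{C^2}\|\phi\|_\infty$. Here $C$ depends only on the dimensions and a bound for $\|M\|$. If $A=1$, its gradient at $0$ is $E_l[\phi(\zeta)M^\top\zeta]$.*

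*(ii) If $P_l^\perp\theta\ne0$, then $|E_l[A(\zeta)\exp(\mathrm i\theta^\top\zeta)]|\le C\|A\|_{C^2}|P_l^\perp\theta|^{-2}$.*

*(iii) If $P_l^\perp\eta_1,\dots,P_l^\perp\eta_k$ are linearly independent, then the conditional density of $(\eta_1^\top\zeta,\dots,\eta_k^\top\zeta)$ modulo $\mathbb Z^k$, given $\mathcal F_l$, is bounded below by a positive constant.*

*Proof.* For (i), write the expectation as
$$\int A(P_l\zeta+z-Mv,v)\,\phi(P_l\zeta+z)\,\varphi_l(z-Mv)\,dz$$
and differentiate. For (ii), integrate by parts twice in the direction $P_l^\perp\theta$. For (iii), the conditional law is Gaussian with a fixed nonsingular covariance. Its periodization is continuous and positive, and changing the mean only translates it. ∎

### A.3. Proof of Sufficiency in Theorems 4.1 and 4.2

By Theorem 3.1(i) and Section 2.2, two implications remain to be proved.

**Step 1: pbp optimality or stationarity for $(\mathcal P^D)$ implies $\lambda=0$.** Suppose that $U=\{k:\lambda_k\ne0\}$ is nonempty. We find $i\in U$ such that, for every coordinate vector $e$,
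$$\|u^{i,te}-u\|=O(|t|),\qquad u_j^{i,te}=u_j\quad(j\in U\setminus\{i\}). \tag{A.4}$$

*Costs in $\mathcal C$.* Since $U$ is not locked, some $i\in U$ is not exposed to $Z_U$. By (2.2), for each $j$ there is $h_j\perp Z_U$ with $H_jh_j=B_{ji}e$. Then $u_j^{i,te}=\tau_{th_j}u_j$ for $j\ne i$, and Lemma A.1 gives the first part of (A.4). For $j\in U$, we have $H_jh_j=0$, which gives the second.

*Costs in $\mathcal Q$.* Here we may take $S_0=\{0\}$. By acyclicity, some $i\in U$ has no edge into $U$. Let $u^*$ be the optimum. The operator $2\Pi R$ is invertible on $\mathcal H$, and $2\Pi R(u-u^*)=\lambda$. Thus
$$u=u^*+\sum_{k\in U}w^{[k]},$$
where $2\Pi Rw^{[k]}$ has $k$th component $\lambda_k$ and all other components zero.

Apply Lemma A.1 to $u^*$ with $Z=\{0\}$. Apply it also to each $w^{[k]}$, with cost $x^\top Rx$ and $Z=S_k$. By (2.2), for every $j$ and every $k\in U$ there is $h_{jk}\perp S_k$ with $H_jh_{jk}=B_{ji}e$. For fixed $j$, the translations $\tau_{th_{jk}}$ all act identically on functions of $H_j\zeta$. We may therefore use $h_{jk}$ for the summand $w_j^{[k]}$, and any of these vectors for $u_j^*$. This proves the first part of (A.4). For $j\in U$, taking $k=j$ gives $B_{ji}e=0$, which proves the second.

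In both cases, the sum in (A.2) vanishes and $Er_i(te)=O(t^2)$. Hence
$$\frac{\Phi_i(te)-\Phi_i(0)}t\longrightarrow\lambda_i^\top e\quad\text{in }L^1 .$$
Pbp optimality, used with both signs of $t$, forces this limit to vanish. So does stationarity. This contradicts $i\in U$.

**Step 2: $\lambda=0$ implies stationarity for $(\mathcal P^D)$.** No DM is exposed to $S_0$, because no singleton is locked or, for $\mathcal Q$, because there are no loops. Fix $i\prec j$ and a coordinate vector $e$. Choose $h\perp S_0$ with $H_jh=B_{ji}e$, and note that $H_ih=0$.

By Lemma A.1, $\Delta_j(t)=\tau_{th}u_j-u_j$ is a Lipschitz curve in $L^2$ near $t=0$. It therefore equals $\int_0^tq(s)\,ds$ for some jointly square-integrable $q$. Almost surely, for all small rational $t$,
$$E_i|\Delta_j(t)|^2\le|t|\int_{-|t|}^{|t|}E_i|q(s)|^2\,ds .$$
Since $h\in S_i^\perp$ and translations are continuous in measure, Fatou's lemma in (A.3) shows that the left side is lower semicontinuous in $t$. The inequality thus holds for all small $t$. Its right side is $o(|t|)$ a.s., so Theorem 3.1(ii)(b) applies. ∎

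### A.4. Preparations for the Proofs of Necessity

**Loops.** Suppose that $H_j^\top a=0$ and that $e=B_{ji}^\top a$ is a unit vector. Take $c=|x|^2$ and any unit vector $e'\in\mathbb R^{n_j}$. Define
$$\gamma_i^S\equiv e,\qquad \gamma_j^S(y)=\sqrt{2\min(|a^\top y|,1)}\;e',$$
and let all other policies be zero. This bounded $\frac12$-Hölder policy has cost $1$, whereas the optimum is $0$.

A deviation of any DM other than DM$^i$ leaves $u_i=e$, and so costs at least $1$. A deviation $v$ of DM$^i$, with $s=e^\top v$, costs at least $(1+s)^2+2\min(|s|,1)\ge1$. This proves necessity in both theorems when there is a loop.

**No loops.** From now on, assume that there are no loops. By (2.2), $B_{ji}=H_jM_{ji}$ for a unique matrix $M_{ji}$ with range in $S_j$. This range is orthogonal to $S_i$. Moreover, DM$^i$ is exposed to $Z$ exactly when $M_{ji}^\top\xi\ne0$ for some $j$ and some $\xi\in S_j\cap Z$.

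We specify static policies as functions $u_j(\zeta)$ of $P_j\zeta$. Then (2.1) becomes
$$u_j^{i,v}(\zeta)=u_j(\zeta+M_{ji}v),\qquad j\ne i. \tag{A.5}$$

For an antichain $U$ of $\prec$, let $U^-$ be the set of DMs preceding some member of $U$. Put $V=\mathcal N\setminus(U\cup U^-)$. Every successor of a member of $U\cup V$ lies in $V$.

Call an $\mathcal F_l$-measurable family $\Psi(v)$ *supported* if there are a bounded $\mathcal F_l$-measurable vector $p$ and a constant $K>0$ such that
$$\Psi(v)-\Psi(0)\ge p^\top v-K|v|^2\quad\text{for all }\zeta,v .$$
If $\Psi$ is bounded, it suffices to check this on a fixed neighborhood of $v=0$. By Lemma A.2(i), $E_l[\phi(\zeta+M_{jl}v)]$ is supported for every bounded Borel $\phi$. If $\phi$ is also $\frac12$-Hölder, so is the corresponding $p$.

**Lemma A.3.** *Let bounded policies be given on $U\cup V$, and let $c^0$ depend only on $\zeta$ and the actions of these DMs. Put $\Phi_i^0(v)=E_ic^0(\zeta,u^{i,v})$, using (A.5). Assume:*

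- *(H1) $\Phi_i^0(v)\ge\Phi_i^0(0)$ for all $i\in U\cup V$ and all $v$.*
- *(H2) $\Phi_l^0$ is supported for every $l\in U^-$.*

*Then there are constants $K_l>0$ and bounded policies on $U^-$ for which the whole policy is pbp optimal for $(\mathcal P^D)$ with cost $c^0+\sum_{l\in U^-}K_l|x_l|^2$. If the vectors $p$ in (H2) are $\frac12$-Hölder, so are these new policies.*

*Proof.* Treat $l\in U^-$ in decreasing order. The family
$$\Phi_l^0(v)+\sum_{k\in U^-,\,k\succ l}K_kE_l|u_k(\zeta+M_{kl}v)|^2$$
is supported, say by $(p_l,K_l)$. Set $u_l=-p_l/(2K_l)$. Then
$$K_l|u_l+v|^2-K_l|u_l|^2=-p_l^\top v+K_l|v|^2,$$
so DM$^l$ cannot gain. By (A.5), the choices made later for smaller indices do not affect this conclusion.

Deviations in $U\cup V$ leave the added terms unchanged, so (H1) applies to them. The Hölder assertion follows by the same induction. ∎

### A.5. Proof of Necessity in Theorem 4.1

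Let $U$ be the vertex set of a shortest cycle, and write $i^+$ for the vertex following $i$. The only edges within $U$ are $i\to i^+$, since any other would give a shorter cycle. The set $U$ is an antichain. Indeed, if $i^+\prec k$ with $k\in U$, then $S_{i^+}\subset S_k$, which would give an additional edge $i\to k$.

For each $i\in U$, choose $j(i)\succ i$ and $\xi_i\in S_{j(i)}\cap S_{i^+}$ such that $e_i=M_{j(i)i}^\top\xi_i$ is a unit vector. Then $j(i)\in V$ and $\xi_i\notin S_i$. Choose arbitrary unit vectors $e_j\in\mathbb R^{n_j}$ for $j\in V$.

The Weierstrass function
$$f(z)=\frac1{14}\sum_{n\ge0}2^{-n/2}\cos(2^{n+1}\pi z)$$
is $1$-periodic and satisfies $|f|\le1/4$. Splitting the series at $2^n\approx1/|z-z'|$ shows that it is $\frac12$-Hölder. For $0<|s|\le1/2$,
$$\int_0^1(f(z+s)-f(z))^2dz=\frac1{98}\sum_{n\ge0}2^{-n}\sin^2(2^n\pi s)\ge\frac{|s|}{98}. \tag{A.6}$$
The inequality follows by retaining the term with $1/4<2^n|s|\le1/2$.

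Define
$$u_{i^+}=f(\xi_i^\top\zeta)e_{i^+}\quad(i\in U),\qquad u_j=e_j\sum_{i:\,j(i)=j}f(\xi_i^\top\zeta)\quad(j\in V),$$
$$c^0=\sum_{k\in U}|x_k|^2+W\sum_{j\in V}\Big|x_j-e_j\sum_{i:\,j(i)=j}e_{i^+}^\top x_{i^+}\Big|^2 ,$$
where $W>0$ will be chosen below. The second sum vanishes under this policy. This proves (H1) for $V$. It also shows, for $l\in U^-$, that
$$\Phi_l^0(v)\ge\sum_{k\in U}E_l|u_k(\zeta+M_{kl}v)|^2,$$
with equality at $v=0$. Hence (H2) holds with $\frac12$-Hölder vectors $p$.

Now let $i\in U$ deviate by $v$, and put $s=e_i^\top v$. The first sum changes by at least $s^2-|s|/2$, so we may assume $|s|\le1/2$.

Let $j=j(i)$. If $k\ne i$ and $j(k)=j$, then $M_{ji}^\top\xi_k=0$, because there is no edge $i\to k^+$. The $j$th term of the second sum is therefore
$$\big(f(\xi_i^\top\zeta+s)-f(\xi_i^\top\zeta)-a\big)^2,$$
with a constant $a\in\{0,s\}$. The increment of $f$ has mean zero over a period. By Lemma A.2(iii) and (A.6), the conditional expectation of this term is at least $\kappa|s|$. Taking $W\ge1/(2\kappa)$ proves (H1) for $U$.

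Lemma A.3 now gives a positive definite quadratic form $c$ and a bounded $\frac12$-Hölder policy that is pbp optimal for $(\mathcal P^D)$. Its cost is positive, while the optimum is $0$. It is therefore not pbp optimal for $(\mathcal P^S)$. ∎

### A.6. Proof of Necessity in Theorem 4.2

Let $U$ be locked. Keeping only its maximal elements leaves $Z_U$ unchanged, so we may assume that $U$ is an antichain. We let the members of $U$ encode rapidly varying phases in their actions. The cost recombines these phases into an irregular function that a successor must track.

**Step 1: choice of directions.** For $i\in U$, choose $j(i)\in V$ and
$$\xi_i=\sum_{k\in\mathcal K_i}\xi_{ik}\in S_{j(i)},\qquad \xi_{ik}\in S_k,\qquad \mathcal K_i\subset U\cup\{0\},$$
such that $e_i=M_{j(i)i}^\top\xi_i$ is a unit vector. Among all such choices, take $|\mathcal K_i|$ minimal. Put $\xi_{ik}=0$ for $k\notin\mathcal K_i$. Minimality has two consequences.

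- (M1) The vectors $P_i^\perp\xi_{ik}$, $k\in\mathcal K_i$, are linearly independent. Otherwise, a nontrivial combination of the $\xi_{ik}$ lies in $S_i$. Subtracting a suitable multiple of it from $\xi_i$ removes a summand without changing $e_i$.
- (M2) If $\xi_i\in S_l$ for some $l\in U^-$, then $|\mathcal K_i|=1$. This holds because $S_l\subset S_k$ for some $k\in U$.

Choose $\eta_k\in S_k$, for $k\in U\cup\{0\}$, such that $(P_i^\perp\eta_k)_{k\in\mathcal K_i}$ is linearly independent for every $i\in U$. This is possible because, by (M1), each of the finitely many Gram determinants is a nonzero polynomial in $(\eta_k)$.

Let $i_1,i_2,\dots$ run periodically through $U$. For $b\ge2$, put
$$\theta_n=b^n\xi_{i_n},\qquad\theta_{nk}=b^n\xi_{i_nk},\qquad\theta_0=0 .$$
The numbers $|P_l^\perp\xi_i|$ take finitely many values. We can therefore fix $b$ so large that, for all $l$ and $n\ne n'$,
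$$|P_l^\perp(\theta_n\pm\theta_{n'})|\ge\tfrac12\max\big(|P_l^\perp\theta_n|,|P_l^\perp\theta_{n'}|\big). \tag{A.7}$$

**Step 2: the cost and the policy.** Let $I_n=(\frac1{n+1},\frac1n)+\mathbb Z$. By rescaling one nonzero bump function, choose smooth $1$-periodic functions $\chi_n\ge0$ supported in the middle thirds of the intervals forming $I_n$. Put
$$X_n(\zeta)=\exp(-\sqrt n)\prod_{k\in\mathcal K_{i_n}}\chi_n(\eta_k^\top\zeta).$$
Each derivative of $\chi_n$ grows polynomially in $n$, and the integral of $\chi_n$ over a period is of order $n^{-2}$. Together with Lemma A.2(iii), this gives
$$\sum_n\|X_n\|_{C^r}<\infty\ \text{ for every }r,\qquad E_{i_n}X_n\ge\kappa\exp(-2\sqrt n). \tag{A.8}$$

For $k\in U\cup\{0\}$, define $\phi_k(\zeta)\in[1,1+2\pi)$ by
$$\phi_k(\zeta)\equiv\theta_{nk}^\top\zeta\pmod{2\pi}\qquad\text{when }\eta_k^\top\zeta\in I_n .$$
Set $\phi_k=1$ if there is no such $n$. This is a function of $P_k\zeta$. Let $u_k=\phi_ke_k$ for $k\in U$.

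For $j\in V$, let $\mathcal I_j=\{n\ge1:j(i_n)=j\}$ and
$$F_j(\zeta,x)=\sum_{n\in\mathcal I_j}X_n(\zeta)\cos\Big(\sum_{k\in\mathcal K_{i_n}}t_k\Big),\qquad t_k=e_k^\top x_k\ \ (k\in U),\quad t_0=\phi_0(\zeta).$$
Then $F_j(\zeta,u)=\sum_{n\in\mathcal I_j}X_n\cos(\theta_n^\top\zeta)$. For $\epsilon>0$, put
$$w_j=\epsilon E_jF_j(\zeta,u)=\epsilon\sum_{n\in\mathcal I_j}(E_jX_n)\cos(\theta_n^\top\zeta).$$
By (A.3), the functions $E_jX_n$ also have summable $C^r$ norms.

Fix $\sigma\in C_c^\infty(\mathbb R)$ with $\sigma(z)=z$ on $[-1,1]$, and unit vectors $e_j$ for $j\in V$. A constant $G\ge1$ and finite cosine sums $T_j$, depending only on $P_j\zeta$, will be chosen in Step 3. Define
$$u_j=(GT_j+w_j)e_j\qquad(j\in V),$$
$$c^0=\sum_{k\in U}|x_k|^2+\sum_{j\in V}\Big[|x_j-GT_je_j|^2-2\epsilon\,\sigma(e_j^\top x_j-GT_j)F_j(\zeta,x)\Big]+\text{const},$$
where the constant makes $c^0$ nonnegative.

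Fix $\epsilon$, independently of $G$ and $T_j$, so small that:

- the Hessian of $c^0$ in its action variables lies between $I$ and $3I$;
- $|w_j|\le\frac12$ and $2|w_j|\,\|\sigma''\|_\infty\le1$;
- $e_k^\top\nabla_{x_k}c^0(\zeta,u)\ge1$ for $k\in U$.

The last requirement can be met because $\phi_k\ge1$.

By (A.8), adding the terms of Lemma A.3 produces a cost in $\mathcal C$. This cost is smooth when $S_0=\{0\}$, since then no $\mathcal K_i$ contains $0$. The last requirement gives $\lambda_k\ne0$ for $k\in U$, so the policy will not be pbp optimal for $(\mathcal P^S)$. It remains to verify (H1) and (H2).

**Step 3: verification of (H1).** Fix the actions of $U$ at $u_U$. For $\mathcal F_j$-measurable $x_j$, the conditional expectation of the $j$th bracket given $\mathcal F_j$ is
$$|x_j-GT_je_j|^2-2w_j\sigma(e_j^\top x_j-GT_j).$$
This function is $1$-strongly convex, with minimizer $u_j$. Hence no DM in $V$ can gain.

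Let $i\in U$ deviate by $v$. Put $s=e_i^\top v$, $j=j(i)$ and $h=M_{ji}v$, so that $\xi_i^\top h=s$. Whatever the actions in $V$, changing $u_i$ to $u_i+v$ changes $c^0$ by at least $|v|^2-C_0|s|$. Here $C_0$ is independent of $G$ and of the $T_j$. Combining this with the preceding paragraph gives
$$\Phi_i^0(v)-\Phi_i^0(0)\ge|v|^2-C_0|s|+\tfrac12E_i\Delta^2,\qquad \Delta=G(\tau_hT_j-T_j)+\tau_hw_j-w_j .$$
It suffices to prove
$$E_i\Delta^2\ge2C_0|s|\qquad\text{for }0<|s|\le|v|\le C_0. \tag{A.9}$$

Take $T_j=0$ if $\mathcal I_j$ is empty. Otherwise, take $T_j=\sum_r\cos(\beta_r^\top\zeta)$, where $(\beta_r)$ is a basis of $S_j$ with two properties for each $i$ satisfying $j(i)=j$:

- the vectors $\pm P_i^\perp\beta_r$ are all distinct;
- $|\beta_r^\top M_{ji}v|\le\pi$ for $|v|\le C_0$.

A sufficiently short generic basis has both properties, since $S_j\ne S_i$. The functions $\exp(\pm\mathrm i\beta_r^\top P_i^\perp\zeta)$ have a fixed positive definite Gram matrix. As $h\in S_j$, we obtain
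$$E_i|\tau_hT_j-T_j|^2\ge\kappa\sum_r|\exp(\mathrm i\beta_r^\top h)-1|^2\ge\kappa_1^2s^2$$
for some $\kappa_1>0$. Put $C_1=(1+2C_0)/\kappa_1$.

If $|s|\ge C_1/G$, then $(E_i\Delta^2)^{1/2}\ge G\kappa_1|s|-1\ge2C_0$. This proves (A.9) in that range.

Suppose that $|s|<C_1/G$. For large $G$, there is $n$ with $i_n=i$ and $b^{-N}\le b^n|s|\le1$. Expand the cosines in $\Delta$, and apply (A.7) and Lemma A.2(ii) to all terms of nonzero frequency. This yields
$$E_i[\Delta\exp(-\mathrm i\theta_n^\top\zeta)]=\frac\epsilon2\Big(\exp(\mathrm ib^ns)\,E_i\tau_hE_jX_n-E_iX_n\Big)+O(Gb^{-2n}).$$
The error is at most $C|s|$, with $C$ independent of $G$.

For real $a,a',\psi$, we have $|a\exp(\mathrm i\psi)-a'|\ge|a'\sin\psi|$. By the Cauchy–Schwarz inequality, (A.8), and $n\le\log_b(1/|s|)$, it follows that
$$(E_i\Delta^2)^{1/2}\ge\kappa\exp\Big(-2\sqrt{\log_b(1/|s|)}\Big)-C|s| ,$$
with constants independent of $G$. The right side exceeds $\sqrt{2C_0|s|}$ for all sufficiently small $|s|$. A large choice of $G$ therefore proves (A.9) in the remaining range. We now fix $G$.

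**Step 4: verification of (H2).** Let $l\in U^-$. Since $\Phi_l^0$ is bounded, we need only consider small $v$. The terms $E_l|u_k(\zeta+M_{kl}v)|^2$, $k\in U$, are supported.

Fix $j\in V$, and put $h=M_{jl}v$ and $z=G(\tau_hT_j-T_j)+\tau_hw_j$. For small $v$, we have $|z|\le1$ uniformly in $\zeta$. The $j$th bracket then equals
$$z^2-2\epsilon zF_j(\zeta,u^{l,v}). \tag{A.10}$$
We can write
$$z=\sum_{n\in\mathcal I_j\cup\{0\}}Y_n(\zeta,v)\cos(\theta_n^\top\zeta+\mu_n^\top v),\qquad \mu_n=M_{jl}^\top\theta_n,$$
where $Y_0=G(\tau_hT_j-T_j)$ and $Y_n=\epsilon\tau_hE_jX_n\ge0$ for $n\ge1$. Also, uniformly in $\zeta$,
$$F_j(\zeta,u^{l,v})=\sum_{n\in\mathcal I_j}X_n\cos(\theta_n^\top\zeta+\nu_n^\top v)+O(|v|^2),\qquad \nu_n=\sum_{k\in U}M_{kl}^\top\theta_{nk}. \tag{A.11}$$

To prove (A.11), first let $|v|\le\kappa n^{-2}$. On the support of $X_n$, the shifted variables $\eta_k^\top(\zeta+M_{kl}v)$, $k\in\mathcal K_{i_n}\cap U$, remain in $I_n$, so the $n$th term is exact. For larger $v$, its error is at most $Cn^4\exp(-\sqrt n)|v|^2$. These bounds are summable in $n$.

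Next,
$$|\mu_n|+|\nu_n|\le C|P_l^\perp\theta_n|. \tag{A.12}$$
If $\xi_{i_n}\notin S_l$, this follows because both sides scale as $b^n$. If $\xi_{i_n}\in S_l$, both $\mu_n$ and $\nu_n$ vanish, by (M2) and because every $M_{kl}$ has range in $S_l^\perp$.

Substitute these series into (A.10) and expand the products of cosines. Up to $O(|v|^2)$, we obtain a sum of terms
$$A(\zeta,v)\cos(\theta^\top\zeta+\mu^\top v)$$
whose amplitudes $A$ have summable $C^2$ norms. By (A.7) and (A.12), all these terms satisfy $|\mu|\le C|P_l^\perp\theta|$, except possibly
$$-\epsilon Y_nX_n\cos\big((\mu_n-\nu_n)^\top v\big),\qquad n\in\mathcal I_j .$$
Each exceptional term is at least $-\epsilon Y_nX_n$, with equality at $v=0$. Replace it by this lower bound, for which $\theta=0$ and $\mu=0$.

Every cosine now has the form $\cos(\theta^\top(\zeta+Mv))$, where
$$M=\frac{P_l^\perp\theta\,\mu^\top}{|P_l^\perp\theta|^2},$$
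with $M=0$ if $\mu=0$. These matrices are uniformly bounded and have range in $S_l^\perp$. By Lemma A.2(i), the conditional expectation of the sum has uniformly bounded first and second derivatives in $v$. Thus the conditional expectation of (A.10) is supported, and (H2) follows.

Lemma A.3 completes the proof. ∎
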